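# A Short Proof of the Optimality of Quality-Order Search Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online platform chooses which sellers to display, the displayed sellers compete in prices, and a representative buyer chooses according to the multinomial logit model. For single-product sellers without capacity constraints, Zheng and Srikant showed that displaying all products maximizes social welfare, and that displaying the $k^*$ best products, for some $k^*$, maximizes revenue. With $n$ products, $k^*$ is therefore found by $n$ revenue evaluations. We give a short, self-contained proof of these results. The main step writes a positive multiple of the derivative of revenue as a constant plus one increasing term for each seller. This covers any number of sellers and any market shares at once, without second derivatives or numerical checks. We also recover the corresponding results for Cournot competition.

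## 1 Introduction

Marketplaces such as Amazon and Airbnb leave pricing to their sellers, but decide which sellers appear in response to a search. This arrangement is known as the *discriminatory control model*. Its basic trade-off is that a longer list attracts more purchases, while the added competition lowers prices.

Zheng and Srikant [8] studied this trade-off with multinomial logit (MNL) demand and Bertrand competition among single-product sellers. They found that the platform should *display everything if its objective is social welfare, and an initial segment of the quality ranking if its objective is revenue*. They call the latter rule a *quality-order mechanism*.

The revenue theorem is the difficult part. Its proof in [8, Appendices E–H] fixes all displayed products but one, and studies the quasi-convexity of revenue as the remaining product varies. That proof treats the best product separately. It then estimates second derivatives when all market shares are below $1/2$. For a dominant seller it counts intersections of curves, introduces a virtual product, and uses an inequality for the Lambert function. Several steps refer to plots, and the calculations are written out for displays of two and three products.

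In this paper, we keep the reduction to quasi-convexity, which is due to [8], and replace the analysis that follows it. Let $F$ be the revenue as a function of the logarithm of the no-purchase probability. Let $p_i$ and $q_i$ be the prices and shares of the fixed products, and let $1-y$ be the share of the varying product. Then

$$
yF'=\sum_i p_i'\Big(y+\frac{q_i}{y}\Big)-1 .
$$

Both factors of each summand are positive and non-decreasing. For $p_i'$ this is visible from its formula, and for $y+q_i/y$ it follows from two elementary bounds. Hence $F'$ can change sign only from negative to positive.

Our contributions are as follows.

- We prove that revenue is strictly quasi-convex for every set of fixed products, with no condition on market shares. One exchange then gives the revenue theorem. It also shows that *every* optimal display is ordered by quality, even when the number of display slots is limited.
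- We prove the welfare theorem by a pairing argument that needs no case distinction.
- We recover the Cournot theorems for both objectives from a single calculation.

## 2 Preliminaries

We use the model of [8]. Each seller in $\mathbb S=\{1,\dots,n\}$ offers one product, with no production cost or capacity constraint. The qualities $\theta_1\ge\dots\ge\theta_n$ are real numbers. If a set $S\subseteq\mathbb S$ is displayed at prices $p_i\ge0$, the no-purchase probability and the market shares are

$$
q_0=\frac1{1+\sum_{i\in S}e^{\theta_i-p_i}},\qquad q_i=q_0e^{\theta_i-p_i}\quad(i\in S). \tag{1}
$$

Seller $i$ earns $p_iq_i$, and the buyer's utility is $-\log q_0$. The *revenue* is $\sum_{i\in S}p_iq_i$. The *social welfare* is the revenue plus the buyer's utility. Both are zero for $S=\varnothing$.

We write $[k]=\{1,\dots,k\}$ and $T+j=T\cup\{j\}$. A set $S$ is *quality-ordered* if $\theta_i\ge\theta_j$ whenever $i\in S$ and $j\notin S$. Such a set equals $[|S|]$ up to relabeling products of equal quality.

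## 3 Bertrand Competition Game

In the Bertrand game, the displayed sellers set prices simultaneously, each maximizing her own earnings. The equilibrium is known [4, 8]. We rederive it in terms of the variable $t=\log q_0$.

For $t\in\mathbb R$, define $q_i(t)\in(0,1)$ and $p_i(t)$ by

$$
p_i=\frac1{1-q_i},\qquad \log q_i+p_i=\theta_i+t. \tag{2}
$$

The function $\log q+1/(1-q)$ has positive derivative and maps $(0,1)$ onto $\mathbb R$. Thus $q_i(t)$ is well defined, smooth, and strictly increasing in $\theta_i+t$. It follows that

$$
y_S(t)=e^t+\sum_{i\in S}q_i(t)
$$

increases strictly from $0$ to $\infty$. Let $t_S$ be the unique solution of $y_S(t)=1$.

**Theorem 1.** *The Bertrand game on $S$ has exactly one pure Nash equilibrium. Its prices are $p_i(t_S)$, and its revenue and social welfare are*

$$
re(S)=\sum_{i\in S}\big(p_i(t_S)-1\big),\qquad sw(S)=re(S)-t_S. \tag{3}
$$

*Proof.* A zero price is never a best response. By (1), the derivative of $\log(p_iq_i)$ in $p_i$ is $1/p_i-(1-q_i)$, which decreases strictly from $+\infty$ to $-1$. So a price vector is an equilibrium exactly when $p_i=1/(1-q_i)$ for all $i\in S$. With $t=\log q_0$, these conditions and (1) are equivalent to (2) and $y_S(t)=1$. Finally, $p_iq_i=p_i-1$, which gives (3). ∎

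From now on, $p_i$ and $q_i$ denote the functions of $t$ defined in (2). Differentiating (2) gives $q_i'=(1-q_i)^2p_i'$ and $q_i'/q_i+p_i'=1$. Hence

$$
p_i'=\frac{q_i}{1-q_i+q_i^2},\qquad
q_i'=q_i-q_ip_i'=(q_i-q_i^2)(1-q_ip_i'). \tag{4}
$$

Both expressions for $q_i'$ equal $q_i(1-q_i)^2/(1-q_i+q_i^2)$. Note that *$p_i'$ is positive and strictly increasing in $t$*, because its reciprocal $q_i+1/q_i-1$ is strictly decreasing in $q_i\in(0,1)$.

## 4 Optimal Segmenting Mechanisms

Following [8], we describe all the ways of adding one product to a set by a single function. Fix $T\subseteq\mathbb S$, possibly empty, and write $y=y_T$. For $t\le t_T$, where $0<y\le1$, define

$$
F(t)=\sum_{i\in T}\big(p_i(t)-1\big)+\frac1{y(t)}-1 .
$$

Let $j\notin T$. At $t=t_T$ we have $1/y=1$. At $t=t_{T+j}$ we have $y=1-q_j$, so $1/y=p_j$. Therefore

$$
re(T)=F(t_T),\qquad re(T+j)=F(t_{T+j}). \tag{5}
$$

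Moreover, $y_{T+j}=y+q_j$, and $q_j$ is positive and strictly increasing in $\theta_j$. So for $j,\ell\notin T$,

$$
t_{T+j}<t_T,\qquad\text{and}\qquad t_{T+j}<t_{T+\ell}\ \text{ if }\ \theta_j>\theta_\ell. \tag{6}
$$

### 4.1 Social Welfare Maximization

We begin with the welfare result [8, Theorem 3].

**Theorem 2.** *In the Bertrand game, $\mathbb S$ is the unique display set that maximizes social welfare.*

*Proof.* We use the following bound, which is proved in Appendix A by grouping market shares in pairs.

**Lemma 1.** *For every $T$ and every $t\le t_T$, we have $F'(t)<1$.*

Thus $F(t)-t$ is strictly decreasing. By (3), (5) and (6), $sw(T+j)>sw(T)$ for every $T$ and every $j\notin T$. ∎

### 4.2 Revenue Maximization

Revenue can fall when a product is added. Take two products of quality $4$. By (2), either one alone earns the solution $r$ of $r+\log r=3$, which exceeds $2$. Displayed together, each has a share below $1/2$ and earns less than $1$.

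The next lemma says that, as the added product improves, revenue can first fall and then rise, but never the reverse.

**Lemma 2.** *For every $T$, the function $F$ is strictly quasi-convex. That is, if $t_1<t_2<t_3\le t_T$, then*

$$
F(t_2)<\max\{F(t_1),F(t_3)\}.
$$

The proof, in Appendix B, checks the identity from the introduction and the monotonicity of its terms. It uses only Section 3.

Combining Lemma 2 with (5) and (6) gives the exchange inequality

$$
re(T+\ell)<\max\{re(T),\,re(T+j)\}\qquad(j,\ell\notin T,\ \theta_j>\theta_\ell). \tag{7}
$$

This yields the main result, whose case $K=n$ gives [8, Theorem 4].

**Theorem 3.** *In the Bertrand game, let $1\le K\le n$. Every set that maximizes revenue among sets of at most $K$ products is quality-ordered. In particular, it is optimal to display the top $k^*$ products, where*

$$
k^*\in\arg\max_{1\le k\le K}re([k])
$$

*is found with $K\le n$ revenue evaluations.*

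*Proof.* Let $S$ be optimal. It is nonempty, since nonempty sets have positive revenue. Suppose that $\ell\in S$, $j\notin S$ and $\theta_j>\theta_\ell$. By (7) with $T=S\setminus\{\ell\}$, either deleting $\ell$ or replacing it by $j$ strictly increases revenue. Neither operation enlarges the set, so this contradicts optimality. Hence $S$ is quality-ordered and $re(S)=re([|S|])$. ∎

The search over $k$ is the linear-time procedure of [8]. As there, each revenue evaluation counts as one step. An evaluation consists of solving the monotone scalar equation $y_{[k]}(t)=1$ and applying (3).

## 5 Extensions to Cournot Competition Game

In the Cournot game, sellers choose their shares $q_i$. Prices are then $p_i=\theta_i-\log(q_i/q_0)$, where $q_0=1-\sum_{i\in S}q_i$. With $w=q_i/q_0$, the derivative of $p_iq_i$ in $q_i$ is $\theta_i-1-w-\log w$, which decreases in $q_i$. As in [8], the equilibrium is the point where all these derivatives vanish. There $q_i/q_0=w_i$ and $p_i=1+w_i$, where $w_i>0$ solves $w_i+\log w_i=\theta_i-1$.

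Equilibrium revenue and social welfare are thus the cases $\alpha=0$ and $\alpha=1$ of

$$
H_\alpha(S)=\alpha\log\Big(1+\sum_{i\in S}w_i\Big)+\frac{\sum_{i\in S}(w_i^2+w_i)}{1+\sum_{i\in S}w_i}.
$$

The following proof is a condensed form of the Cournot argument in [8].

**Theorem 4.** *In the Cournot game, the conclusions of Theorem 3 hold for both revenue and social welfare.*

*Proof.* Fix $T$, and put $M=1+\sum_{i\in T}w_i$ and $C=M^2-M+\sum_{i\in T}(w_i^2+w_i)\ge0$. Then $H_\alpha(T)=g(M)$ and $H_\alpha(T+j)=g(M+w_j)$ for $j\notin T$, where

$$
g(z)=\alpha\log z+z+1-2M+C/z .
$$

Since $zg'(z)=\alpha+z-C/z$ is strictly increasing for $z>0$, the function $g$ is strictly quasi-convex. As $w_j$ is positive and strictly increasing in $\theta_j$, inequality (7) holds for $H_\alpha$. The proof of Theorem 3 now applies. ∎

## 6 Related Work

The closest work is that of Zheng and Srikant [8], which contains the only earlier proof of the revenue theorem that we know of. The model, the optimal mechanisms, the function $F$ (in the variable $q_0$) and the passage from quasi-convexity to an exchange of products are theirs. The function $f$ in Appendix A and its symmetry also come from their paper, where $\sum_i f(q_i)$ is bounded by cases. Our additions are the monotone decomposition in Appendix B and the pairing identity in Appendix A.

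Gallego et al. [4] established existence and uniqueness of equilibrium for price competition under attraction demand. Describing every seller's behavior through one market-wide variable is the aggregative games method; see Anderson et al. [1] and Nocke and Schutz [6]. The latter also develop comparative statics under logit demand that are closely related to Theorem 2.

For fixed prices, Talluri and van Ryzin [7] showed that an optimal MNL assortment consists of the highest-priced products. Banerjee et al. [2] and Light et al. [5] study control of visibility and of seller quality in other models of two-sided markets. Etesami [3] extends the model of [8] to sequentially arriving buyers and limited inventories.

## 7 Conclusion and Future Work

Under MNL demand and Bertrand competition, the optimality of quality-order mechanisms follows from the monotonicity of $yF'$ and one exchange. A dominant seller needs no separate treatment. Our argument relies on the logit identities (4), and it would be interesting to know whether nested logit demand admits a similar decomposition.

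## References

1. S. P. Anderson, N. Erkal, and D. Piccinin. Aggregative games and oligopoly theory: short-run and long-run analysis. *RAND Journal of Economics*, 2020.
2. S. Banerjee, S. Gollapudi, K. Kollias, and K. Munagala. Segmenting two-sided markets. In *WWW*, 2017.
3. S. R. Etesami. Online assortment and market segmentation under Bertrand competition with set-dependent revenues. 2022. doi:10.1137/21M1400134; arXiv:2003.07695.
4. G. Gallego, W. T. Huh, W. Kang, and R. Phillips. Price competition with the attraction demand model: existence of unique equilibrium and its stability. *Manufacturing & Service Operations Management*, 8(4), 2006.
5. B. Light, R. Johari, and G. Weintraub. Quality selection in two-sided markets: a constrained price discrimination approach. arXiv:1912.02251, 2019.
6. V. Nocke and N. Schutz. Multiproduct-firm oligopoly: an aggregative games approach. *Econometrica*, 86(2):523–557, 2018.
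7. K. Talluri and G. van Ryzin. Revenue management under a general discrete choice model of consumer behavior. *Management Science*, 50(1), 2004.
8. Z. Zheng and R. Srikant. Optimal search segmentation mechanisms for online platform markets. arXiv:1908.07489, 2019.

## Appendix A. Proof for Lemma 1

*Proof.* Since $0<y\le1$ and $y'>\sum_{i\in T}q_i'\ge0$, equation (4) gives

$$
F'=\sum_{i\in T}p_i'-\frac{y'}{y^2}<\sum_{i\in T}(p_i'-q_i')=\sum_{i\in T}f(q_i),
$$

where

$$
f(z)=\frac{z^2(2-z)}{1-z+z^2}=z+z(1-z)\varphi(z),\qquad \varphi(z)=\frac{2z-1}{1-z+z^2}.
$$

On $[0,1]$ we have $\varphi(1-z)=-\varphi(z)$ and $\varphi'(z)=\big(1+2z(1-z)\big)/(1-z+z^2)^2>0$. Hence $\varphi(u)+\varphi(v)\le0$ whenever $u,v\ge0$ and $u+v\le1$.

Put $z_i=q_i$ for $i\in T$ and $z_0=1-\sum_{i\in T}q_i$. These numbers are positive and sum to $1$. Using $f(z_0)\ge0$ and $1-z_i=\sum_{m\ne i}z_m$, we obtain

$$
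\sum_{i\in T}f(q_i)\le\sum_{i\in T\cup\{0\}}f(z_i)
=1+\sum_{i<m}z_iz_m\big(\varphi(z_i)+\varphi(z_m)\big)\le1,
$$

where the last sum is over pairs in $T\cup\{0\}$. ∎

## Appendix B. Proof for Lemma 2

*Proof.* If $T=\varnothing$, then $F=e^{-t}-1$ is strictly decreasing and the claim holds. Let $T\ne\varnothing$. By (4),

$$
y'=y-\sum_{i\in T}q_ip_i'. \tag{8}
$$

Therefore

$$
yF'=y\sum_{i\in T}p_i'-\frac{y'}y=\sum_{i\in T}p_i'\Big(y+\frac{q_i}y\Big)-1. \tag{9}
$$

Fix $i\in T$. Since $y\le1$, equation (8) gives $0<y'/y\le1-q_ip_i'$. Since $y\ge q_i$, we have $q_i-y^2\le q_i-q_i^2$, and the right side is positive. These two bounds and (4) give

$$
y\Big(y+\frac{q_i}y\Big)'=q_i'-(q_i-y^2)\frac{y'}y\ \ge\ q_i'-(q_i-q_i^2)(1-q_ip_i')=0 .
$$

So $y+q_i/y$ is positive and non-decreasing. Since $p_i'$ is positive and strictly increasing, (9) shows that $yF'$ is strictly increasing on $(-\infty,t_T]$.

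Now suppose that $F(t_2)\ge\max\{F(t_1),F(t_3)\}$. The mean value theorem gives $s_1\in(t_1,t_2)$ and $s_2\in(t_2,t_3)$ with $F'(s_1)\ge0\ge F'(s_2)$. As $y>0$, this contradicts the strict increase of $yF'$. ∎
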